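\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\I}{\operatorname{\mathbf I}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P_{m,n}}
\newcommand{\ko}{{\operatorname{Ko}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vp}{\varepsilon}
\newcommand{\la}{\lambda}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Asymptotically exact lower bounds on the distance between Student and normal distributions over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis showed that the Student distribution with $p\ge4$ degrees of freedom and the standard normal one differ by less than $0.158\ldots/p$ on every half-line. We determine how far such a bound extends to intersections of $m$ half-spaces in $\R^n$. A random polyhedron gives an explicit lower bound on the resulting distance between the spherical Student distributions with $p$ and $q$ degrees of freedom. Its relative error tends to $0$ as $\min(m,n)\to\infty$, uniformly in $0<p<q\le\infty$. For all values of the parameters, the distance is $(1-p/q)\min\big(1,\ln^2(2m)/p,\,n/p\big)$ up to absolute constant factors. If $m\to\infty$ and $\ln^2m=o(\min(n,p))$, then the distance to the standard normal law is asymptotic to $(0.309\ldots)\ln^2m/p$, and the distance to the set of all normal laws is asymptotic to $(0.251\ldots)\ln^2m/p$.
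\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

Let $Z$ be a standard normal random vector in $\R^n$. For real $p>0$ let $S_p:=\sqrt{\chi^2_p/p}$ be independent of $Z$, and put $S_\infty:=1$. Then
\[
T_p:=Z/S_p
\]
has the spherical Student distribution with $p$ degrees of freedom, and $T_\infty=Z$. Write $|\cdot|$ for the Euclidean norm, $d_\ko$ for the Kolmogorov distance between the laws of two real random variables (r.v.'s), and $Z_0$ for a standard normal r.v., with density $\varphi$ and distribution function $\Phi$.

Let $\PP$ be the class of all intersections of $m$ closed half-spaces of $\R^n$, not necessarily distinct. For random vectors $Y,Y'$ in $\R^n$ and $0<p<q\le\infty$, define
\[
d_m(Y,Y'):=\sup_{A\in\PP}|\P(Y\in A)-\P(Y'\in A)|,\qquad
d_{m,n}(p,q):=d_m(T_p,T_q).
\]
Equivalently, $d_{m,n}(p,q)$ is the largest uniform distance between two $m$-variate Student distribution functions, with $p$ and $q$ degrees of freedom and a common scale matrix of rank at most $n$. In a normal linear model, $d_{m,n}(p,\infty)$ is thus the worst error made by treating the estimated variance as known in $m$ simultaneous one-sided statements.

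The case $m=1$ is one-dimensional. For it, Pinelis \cite{pinelis} proved that
\begin{equation}\label{eq:pin}
d_{1,n}(p,q)<\frac Cp\quad\text{if }4\le p<q\le\infty,\qquad
C:=\frac14\sqrt{\frac{7+5\sqrt2}{\pi e^{1+\sqrt2}}}=0.158\ldots,
\end{equation}
and that $p\,d_{1,n}(p,\infty)\to C$ as $p\to\infty$. So the constant cannot be reduced. One may still try to improve \eqref{eq:pin} by enlarging the class of sets, or by changing the normal law; the law $N(0,p/(p-2))$ is discussed in \cite{pinelis}. The lower bounds below limit both kinds of improvement, and they come with matching upper bounds.

Let $M$ be the maximum of $m$ independent standard normal r.v.'s, independent of everything else. Put
\[
B_{m,n}(p,q):=d_\ko\big(M|T_p|,\,M|T_q|\big),\qquad \Delta(p,q):=d_\ko(S_p,S_q).
\]
The first quantity involves only one-dimensional integrals, since $\P(M|T_p|\le x)=\E\Phi(x/|T_p|)^m$ and $|T_p|^2/n$ has the Fisher distribution with $n$ and $p$ degrees of freedom.

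\begin{proposition}\label{prop}
For all natural $m,n$ and all $0<p<q\le\infty$,
\[
B_{m,n}(p,q)\le d_{m,n}(p,q)\le\Delta(p,q).
\]
\end{proposition}

All proofs are in Section~\ref{proofs}. The lower bound comes from a polyhedron with independent Gaussian normals. The main result is that asymptotically no polyhedron is worse, however small the distance itself may be.

\begin{theorem}\label{th:exact}
As $\min(m,n)\to\infty$,
\[
\inf_{0<p<q\le\infty}\frac{B_{m,n}(p,q)}{d_{m,n}(p,q)}\longrightarrow1.
\]
\end{theorem}

The order of the distance can be given with no restriction on the parameters. Let
\[
\ell:=\min\big(\ln(2m),\sqrt n\,\big).
\]

\begin{theorem}\label{th:order}
There is an absolute constant $K$ such that, for all natural $m,n$ and all $0<p<q\le\infty$,
\[
\frac1K\Big(1-\frac pq\Big)\min\Big(1,\frac{\ell^2}p\Big)\le d_{m,n}(p,q)
\le K\Big(1-\frac pq\Big)\min\Big(1,\frac{\ell^2}p\Big).
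\]
In particular, $d_{m,n}(p,\infty)\to0$ if and only if $\ell^2=o(p)$.
\end{theorem}

To identify the constants, for $m\ge2$ put
\[
h:=\frac1{2\ln m}+\frac1{\sqrt{2n}},\qquad \theta_{m,n}:=\frac1{2h\ln m}\in(0,1),
\]
so that $\frac12\le h\ell\le2$. Let $G$ be independent of $Z_0$, with the Gumbel distribution function $\exp(-e^{-u})$. For $\theta\in[0,1]$ let
\[
H_\theta(u):=\P\big(\theta G+(1-\theta)Z_0\le u\big).
\]

\begin{theorem}\label{th:const}
Suppose that $\min(m,n)\to\infty$, $\theta_{m,n}\to\theta$, and $\ell^2=o(p)$.
\begin{enumerate}[(i)]
\item However $q\in(p,\infty]$ varies,
\[
d_{m,n}(p,q)\sim\frac{\|H_\theta''\|_\infty}{4h^2}\Big(\frac1p-\frac1q\Big).
\]
\item If $\sigma>0$ varies so that $4ph\ln\sigma\to c\in\R$, then
\[
d_m(T_p,\sigma Z)\sim\frac{\|H_\theta''+cH_\theta'\|_\infty}{4ph^2}.
\]
\item With the infimum taken over all normal random vectors $Y$ in $\R^n$, of any mean and covariance,
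\[
\inf_Yd_m(T_p,Y)\sim\min_{c\in\R}\frac{\|H_\theta''+cH_\theta'\|_\infty}{4ph^2}.
\]
\end{enumerate}
\end{theorem}

The last minimum is positive, because no exponential function is a probability density on $\R$. At the endpoints $\theta=1$ and $\theta=0$ the constants can be computed. Let $x_*=1.1996\ldots$ be the positive root of $x=\coth x$, and let $L:=\sqrt{x_*^2-1}=0.6627\ldots$, the number known as the Laplace limit.

\begin{corollary}\label{cor}
If $m\to\infty$ and $\ln^2m=o(\min(n,p))$, then
\begin{align*}
d_m(T_p,Z)&\sim(2+\sqrt5\,)\,e^{-(3+\sqrt5)/2}\,\frac{\ln^2m}p=(0.309\ldots)\frac{\ln^2m}p,\\
\inf_Yd_m(T_p,Y)&\sim2Le^{-1-L}\,\frac{\ln^2m}p=(0.251\ldots)\frac{\ln^2m}p,
\end{align*}
and the infimum is asymptotically attained by $Y=\sigma Z$ with $\sigma^2=m^{-(2L-1)/p}$. If instead $n\to\infty$ and $n=o(\min(\ln^2m,p))$, then both distances are asymptotic to $n/(p\sqrt{8\pi e}\,)$.
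\end{corollary}

In the first regime, therefore, the best choice of a normal law reduces the error by less than $19\%$ in the limit. The reduction is achieved by a variance \emph{smaller} than $1$, although each coordinate of $T_p$ has variance $p/(p-2)>1$. Matching the variances corresponds to $c=0$ in Theorem~\ref{th:const}(ii), and gains nothing to first order. We do not evaluate the constant in Theorem~\ref{th:order} or the rate of convergence in Theorem~\ref{th:exact}.

Earlier bounds that apply to this problem are of two kinds. Those of the first kind concern the total variation distance. For $n=1$ see \cite{cpu,pinelis,dsw}, and for general $n$ see \cite{shimizu,ouimet,ievlev}. For instance, Ouimet \cite[Theorem~2]{ouimet} has a bound of order $n^{3/2}/p$, as $p\to\infty$, for the normal law with matched covariance. Such bounds take no advantage of a small number of facets, and they grow polynomially with the dimension.

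Bounds of the second kind descend from Nazarov's inequality \cite{nazarov,cck}. De, Nadimpalli and Servedio \cite[Proposition~69]{dns} showed that the total convex influence of a polyhedron, essentially the first derivative of its Gaussian measure under dilation, is $O(\ln m)$. Vijaykumar \cite{vijay} bounded the density of the maximum of $m$ centered jointly normal r.v.'s at $t>0$ by $4\ln m/t$. Such first-derivative estimates lead to an error of order $\ln m/\sqrt p$. By Theorem~\ref{th:order}, this is the square root of the true order when $\ln^2m\le\min(n,p)$. Fang, Koike, Liu and Zhao \cite[Lemma~2.2]{fklz} estimated integrals of the first three derivatives of the normal density over polyhedra, the third under conditions on the angles between the facets. Lemma~\ref{lem:der} below needs no such conditions, at any order, but it treats only dilations. For the related approximation of sums over rectangles with unrestricted covariance, see \cite{cckk}. We know of no earlier determination of the order of $d_{m,n}(p,q)$, or of its leading constant, for growing $m$.

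\section{Proofs}\label{proofs}

Let $\gamma$ denote the law of $Z$. For $A\in\PP$ put
\[
\psi_A(t):=\gamma(e^tA),\qquad F_A(u):=\psi_A(hu),
\]
so that $\P(T_p\in A)=\E\psi_A(\ln S_p)$. The lower bound is obtained by averaging over random polyhedra, a device due to Nazarov \cite{nazarov} and also used in \cite{dns}.

To show that this bound is exact, we first write the difference of two Student probabilities as an average of $\psi_A''-2\psi_A'$ against a positive weight (Lemma~\ref{lem:mix}). Since relative errors are at stake, approximating $\psi_A$ itself would not be enough. We bound all its derivatives (Lemma~\ref{lem:der}) and then show that, up to an additive constant, every limit of $F_A$ is a mixture of translates of $H_\theta$ (Lemma~\ref{lem:lim}). Mixing cannot increase a supremum norm, and the random polyhedron produces $H_\theta$ itself. The remaining range $p=o(\ell^2)$ is handled by Lemma~\ref{lem:flat}.

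Lemmas~\ref{lem:der} and \ref{lem:lim} both rest on dissecting a polytope by means of the points of its faces nearest to the origin. This dissection is borrowed from the work of Rogers \cite{rogers} on sphere packing. It splits off from the Minkowski functional of $Z$ summands that are nearly exponential, the $j$th of them with rate at most about $2j\ln m$. R\'enyi's representation \cite{renyi} of exponential order statistics then brings in the Gumbel law.

In limit statements the parameters vary along a sequence, whose index is suppressed, and $\Rightarrow$ denotes convergence in distribution. The letter $K$ stands for positive constants, which may change between occurrences. They may depend on the fixed quantities $i,j,k,l,p_0$, but never on $m,n,p,q,A$.

\subsection{Lemmas, and proofs of the main results}

\begin{lemma}\label{lem:mix}
For $0<p<q\le\infty$ there are a number $\delta=\delta_{p,q}$ and a r.v.\ $\zeta=\zeta_{p,q}$ such that
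\begin{equation}\label{eq:mix}
\E\psi(\ln S_p)-\E\psi(\ln S_q)=\frac\delta4\,\E(\psi''-2\psi')(\zeta)
\end{equation}
for all $\psi\in C^2(\R)$ with $\psi''$ of at most polynomial growth. They satisfy
\[
1\le\frac{\delta}{1/p-1/q}\le1+\frac2{3p},\qquad\text{and}\qquad
\E\zeta^2\le\frac Kp\quad\text{if }p\ge p_0>0.
\]
\end{lemma}

\begin{lemma}\label{lem:flat}
\begin{enumerate}[(i)]
\item One has $(1-p/q)/K\le\Delta(p,q)\le2(1-p/q)$.
\item Let a r.v.\ $X$, independent of $S_p$ and $S_q$, vary with $p<q$ so that $\sqrt p\,\ln X_+\to0$ in probability, where $X_+:=\max(X,0)$ and $\ln0:=-\infty$. Then $d_\ko(X/S_p,X/S_q)\ge(1-o(1))\Delta(p,q)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:der}
For every $A\in\PP$ the function $\psi_A$ is smooth, and $\|\psi_A^{(j)}\|_\infty\le K\ell^j$ for each $j\ge1$. Hence $\|F_A^{(j)}\|_\infty\le K$ for $m\ge2$.
\end{lemma}

\begin{lemma}\label{lem:lim}
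Let $\min(m,n)\to\infty$ and $\theta_{m,n}\to\theta$, and let $A\in\PP$ vary arbitrarily. Along a subsequence, $F_A$ converges locally uniformly, with all derivatives, to a function
\begin{equation}\label{eq:F}
F(u)=\mathrm{const}+\int_\R H_\theta(u-x)\,\nu(\mathrm dx),
\end{equation}
where $\nu$ is a nonnegative measure with $\nu(\R)\le1$.
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $n\ge16$. Let $Y$ be a normal random vector in $\R^n$ with $|\E Y|\le\vp$ and all covariance eigenvalues in $[1-\vp,1+\vp]$. If $\sigma:=(\E|Y|^2/n)^{1/2}$, then $d_\ko(|Y|,\sigma|Z|)\le K\vp^2$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take independent copies $g_1,\dots,g_m$ of $Z$ and let
\[
A_x:=\{z\in\R^n\colon\langle g_i,z\rangle\le x\text{ for }i=1,\dots,m\}.
\]
For fixed $z$ one has $\P(z\in A_x)=\P(M|z|\le x)$. Averaging over the $g_i$ gives, for any random vectors $Y$ and $Y'$,
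\begin{equation}\label{eq:avg}
d_m(Y,Y')\ge d_\ko(M|Y|,M|Y'|).
\end{equation}
This contains the lower bound.

For the upper bound, note that $J(z):=\{r>0\colon z\in rA\}$ is an interval, and that $\P(T_p\in A)=\P(S_p\in J(Z))$. If $0\in A$, then $J(z)$ is empty or unbounded, so that $|\P(S_p\in J(z))-\P(S_q\in J(z))|\le\Delta(p,q)$. If $0\notin A$, then this difference is at most $2\Delta(p,q)$. But then a hyperplane strictly separates $A$ from $0$, so that $J(Z)$ is empty with probability at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
It suffices to show that any sequence of parameters with $\min(m,n)\to\infty$ has a subsequence along which the ratio tends to $1$. So we may assume that $\theta_{m,n}\to\theta$ and that $h\sqrt p$ has a limit in $[0,\infty]$.

Define $b_m$ by $m(1-\Phi(b_m))=1$, and let
\[
X:=\frac{M|Z|}{b_m\sqrt n},\qquad \bar F(u):=\P(X\le e^{hu}).
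\]
The classical relations $b_m^2\sim2\ln m$, $b_m(M-b_m)\Rightarrow G$, and $\sqrt{2n}\,\ln(|Z|/\sqrt n)\Rightarrow Z_0$ give
\begin{equation}\label{eq:X}
h^{-1}\ln X_+\Rightarrow\theta G+(1-\theta)Z_0.
\end{equation}
Also, $\bar F$ is the average of $F_A$ over the random polyhedron $A=A_{b_m\sqrt n}$. By Lemma~\ref{lem:der}, each derivative of $\bar F$ is uniformly bounded. Therefore
\begin{equation}\label{eq:barF}
\bar F\to H_\theta\quad\text{locally uniformly, with all derivatives.}
\end{equation}

\emph{Case 1: $\lim h\sqrt p>0$.} Then $p\to\infty$, and by Lemma~\ref{lem:mix} we may assume that $\zeta/h\Rightarrow\xi$ for some real r.v.\ $\xi$. Let
\[
\beta:=\sup_{u\in\R}|\E H_\theta''(u+\xi)|.
\]
The function $u\mapsto\E H_\theta(u+\xi)$ is a distribution function and hence is not affine. So $\beta>0$.

Let $A\in\PP$ vary arbitrarily. By Lemmas~\ref{lem:mix}, \ref{lem:der} and \ref{lem:lim}, along a subsequence
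\begin{align*}
\frac{4h^2}\delta\big(\P(T_p\in A)-\P(T_q\in A)\big)&=\E(F_A''-2hF_A')(\zeta/h)\\
&\to\E F''(\xi)=\int\E H_\theta''(\xi-x)\,\nu(\mathrm dx).
\end{align*}
The limit is at most $\beta$ in absolute value. Choosing $A$ nearly extremal, we get $\limsup 4h^2d_{m,n}(p,q)/\delta\le\beta$.

On the other hand, $\P(X/S_p\le e^{hu})=\E\bar F(u+h^{-1}\ln S_p)$. So \eqref{eq:mix} and \eqref{eq:barF} give, for each fixed $u$,
\[
\frac{4h^2}\delta B_{m,n}(p,q)\ge\big|\E(\bar F''-2h\bar F')(u+\zeta/h)\big|\to|\E H_\theta''(u+\xi)|.
\]
In view of Proposition~\ref{prop}, it follows that
\begin{equation}\label{eq:case1}
d_{m,n}(p,q)\sim B_{m,n}(p,q)\sim\frac{\beta}{4h^2}\Big(\frac1p-\frac1q\Big).
\end{equation}

\emph{Case 2: $h\sqrt p\to0$.} By \eqref{eq:X}, Lemma~\ref{lem:flat}(ii) applies to $X$. Together with Proposition~\ref{prop}, it yields
\begin{equation}\label{eq:case2}
d_{m,n}(p,q)\sim B_{m,n}(p,q)\sim\Delta(p,q).\qedhere
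\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
For $p\ge\ell^2$ the upper bound follows from Lemmas~\ref{lem:mix} and \ref{lem:der}, since $\ell\ge\ln2$. For $p<\ell^2$ it follows from Proposition~\ref{prop} and Lemma~\ref{lem:flat}(i).

Suppose that the ratio of $d_{m,n}(p,q)$ to $(1-p/q)\min(1,\ell^2/p)$ tends to $0$ along a sequence. If $\min(m,n)$ is unbounded, then \eqref{eq:case1} or \eqref{eq:case2} holds along a subsequence. This is a contradiction, by $h\ell\le2$ and Lemma~\ref{lem:flat}(i).

So $\min(m,n)$ is bounded, and hence so is $\ell$. We use $d_{m,n}\ge d_{1,1}$. If $\inf p>0$, then Lemma~\ref{lem:mix} with $\psi(t)=\Phi(e^t)$ gives
\[
d_{1,1}(p,q)\ge\frac\delta4\,\E\big[(e^{3\zeta}+e^\zeta)\varphi(e^\zeta)\big]\ge\frac1K\Big(\frac1p-\frac1q\Big),
\]
because $\E\zeta^2$ is bounded. Otherwise $p\to0$ along a subsequence, and Lemma~\ref{lem:flat}(ii) with $X=|Z_0|$ gives $2d_{1,1}(p,q)\ge(1-o(1))\Delta(p,q)$. Either alternative is again a contradiction.
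\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Here $h\sqrt p\to\infty$, so that we are in Case~1 with $\xi=0$. Part (i) is then \eqref{eq:case1}.

(ii) Let $\vp:=1/(4ph^2)\to0$ and $s:=h^{-1}\ln\sigma$, so that $s/\vp\to c$. Since $\P(\sigma Z\in A)=F_A(-s)$, along the subsequence of Lemma~\ref{lem:lim} we have
\begin{align*}
\frac{\P(T_p\in A)-\P(\sigma Z\in A)}\vp&\to F''(0)+cF'(0)\\
&=\int(H_\theta''+cH_\theta')(-x)\,\nu(\mathrm dx).
\end{align*}
This gives the upper bound. For each fixed $u$, and for any sequence of positive $\sigma$, \eqref{eq:mix} and \eqref{eq:barF} show that
\begin{equation}\label{eq:shift}
d_\ko(M|T_p|,M\sigma|Z|)\ge\big|\vp H_\theta''(u)+\bar F(u)-\bar F(u-s)\big|-o(\vp).
\end{equation}
With \eqref{eq:avg} and \eqref{eq:barF}, this gives the lower bound.

(iii) The upper bound follows from (ii). For the lower bound it suffices to consider normal vectors $Y$ with $d_m(T_p,Y)=O(\vp)$. Then $d_m(Z,Y)=O(\vp)$ by (i), and so $d_\ko(\langle Y,e\rangle,Z_0)=O(\vp)$ uniformly over unit vectors $e$. Evaluating the distribution functions at $0$ and $1$ shows that $\langle Y,e\rangle$ has mean $O(\vp)$ and variance $1+O(\vp)$, uniformly in $e$. Let $\sigma:=(\E|Y|^2/n)^{1/2}$. By \eqref{eq:avg}, Lemma~\ref{lem:norm}, and conditioning on $M$,
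\[
d_m(T_p,Y)\ge d_\ko(M|T_p|,M\sigma|Z|)-O(\vp^2).
\]
Now \eqref{eq:shift}, with $s:=h^{-1}\ln\sigma$, implies $\bar F(0)-\bar F(-s)=O(\vp)$. The function $\bar F$ is increasing, and $\bar F'\to H_\theta'>0$ locally uniformly. Hence $s=O(\vp)$. Along any subsequence with $s/\vp\to c$, \eqref{eq:shift} yields
\[
\liminf d_m(T_p,Y)/\vp\ge\|H_\theta''+cH_\theta'\|_\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In the first regime $\theta=1$ and $1/(4h^2)\sim\ln^2m$. With $x:=e^{-u}$ and $b:=1-c$,
\[
(H_1''+cH_1')(u)=x(x-b)e^{-x}.
\]
For $b>0$ put $r:=\sqrt{b^2+4}$. The extreme values over $x>0$ are attained at $x_\pm=(b+2\pm r)/2$, and they equal $(2\pm r)e^{-x_\pm}$. Taking $b=1$ gives the first constant.

For $b=2L$ one has $r=2x_*$ and $(r+2)/(r-2)=e^r$. So the two extreme values are $\pm2Le^{-1-L}$. Any change of $b$ moves the values at these two points in the same direction, and therefore increases the modulus of one of them. Thus $c=1-2L$ is the minimizer, and the stated $\sigma$ satisfies $4ph\ln\sigma\to1-2L$.

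In the second regime $\theta=0$ and $1/(4h^2)\sim n/2$. The function $c\mapsto\sup_u|c-u|\varphi(u)$ is even and convex. Its minimum is its value at $c=0$, which is $\varphi(1)=1/\sqrt{2\pi e}$.
\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $V_r:=S_r^2$. For $q<\infty$, write $\chi^2_q$ as the sum of independent $\chi^2_p$ and $\chi^2_{q-p}$. The ratio $\chi^2_p/\chi^2_q$ is independent of $\chi_q^2$, so that $\E(V_p\,|\,V_q)=V_q$. The same identity is trivial for $q=\infty$. By Jensen's inequality and the equality of the means, for $v>0$
\[
\kappa(v):=\E(V_p-v)_+-\E(V_q-v)_+=\E(v-V_p)_+-\E(v-V_q)_+\ge0.
\]
Let $f(v):=\psi(\frac12\ln v)$, so that $f''(v)=(\psi''-2\psi')(\frac12\ln v)/(4v^2)$. Taylor's formula at $1$, with the integral remainder, gives
\[
\E f(V_p)-\E f(V_q)=\int_0^\infty f''(v)\kappa(v)\dd v.
\]
Fubini's theorem applies here because $V_r$ and all powers of $\ln V_r$ are integrable. This is \eqref{eq:mix} with $\delta:=\int_0^\infty v^{-2}\kappa(v)\dd v$ and $\zeta:=\frac12\ln V$, where $V$ has density $v^{-2}\kappa(v)/\delta$.

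Let $\Psi:=\Gamma'/\Gamma$. The first three cumulants of $\ln S_r$ are
\[
k_1=\tfrac12\big(\Psi(\tfrac r2)-\ln\tfrac r2\big),\qquad k_2=\tfrac14\Psi'(\tfrac r2),\qquad k_3=\tfrac18\Psi''(\tfrac r2).
\]
Taking $\psi(t)=-t/2$, we find that $\delta=\int_p^q\big(\frac12\Psi'(\frac r2)-\frac1r\big)\dd r$. The bounds on $\delta$ now follow from the standard inequalities $0<\Psi'(x)-\frac1x-\frac1{2x^2}<\frac1{6x^3}$ for $x>0$.

Next take $\psi(t)=-t^3/6-t^2/4-t/4$, for which $\psi''-2\psi'=t^2$. Then
\[
\E\psi(\ln S_r)=-\tfrac16(k_3+3k_1k_2+k_1^3)-\tfrac14k_1^2-\tfrac14(k_1+k_2).
\]
By the asymptotic expansions of the polygamma functions, for $r\ge p_0$ each of $k_1+\frac1{2r}$, $k_2-\frac1{2r}$, $k_3$ is $O(r^{-2})$ and has derivative $O(r^{-3})$. So the displayed expression has derivative $O(r^{-3})$, and it vanishes as $r\to\infty$. Hence $\delta\E\zeta^2\le K\int_p^qr^{-3}\dd r\le K\delta/p$.
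\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Write $\Delta:=\Delta(p,q)$ and $\la:=\min(1,q/p-1)$, so that $1-p/q\le\la\le2(1-p/q)$. For $r<\infty$ the density of $\ln S_r$ is
\[
f_r=c_re^{-r\eta},\qquad \eta(t):=\frac{e^{2t}-1-2t}2,\qquad c_r:=\frac{2(r/2)^{r/2}e^{-r/2}}{\Gamma(r/2)}.
\]
The remainder in Stirling's formula for $\ln\Gamma$ is positive and decreasing. So $c_r/\sqrt r$ increases to $1/\sqrt\pi$. Consequently, for $q<\infty$,
\begin{equation}\label{eq:fpq}
f_p-f_q\le f_p\min\big(1,(q-p)\eta\big)\le\la\sqrt p.
\end{equation}
Also, $\int\eta f_p=\frac12\big(\ln\frac p2-\Psi(\frac p2)\big)\le1/p$. Integrating the first inequality in \eqref{eq:fpq} over $\{f_p>f_q\}$ gives $\Delta\le\la$. This is trivially true for $q=\infty$ as well.

Consider the intervals $J_x:=\{p\eta\le x\}$ and $J:=J_{1/8}$. Since $\eta$ is convex and $\eta(0)=0$, their lengths satisfy $|J_x|\le(1+8x)|J|$. Hence $1/c_p=\int_0^\infty e^{-x}|J_x|\dd x\le9|J|$, and so $\P(\ln S_p\in J)\ge e^{-1/8}/9$. Let $r:=(1+\la)p\le q$. On $J$,
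\[
f_r/f_p\ge\sqrt{1+\la}\,e^{-\la/8}\ge1+\la/5.
\]
Further, $\P(\ln S_q\in J)\ge\P(\ln S_r\in J)$. Indeed, $f_q/f_r$ is a nonincreasing function of $\eta$ if $q<\infty$, while $\ln S_\infty=0\in J$. Thus
\[
2\Delta\ge\P(\ln S_q\in J)-\P(\ln S_p\in J)\ge\la e^{-1/8}/45,
\]
which completes the proof of (i).

For (ii), let $W(t):=\P(\ln S_p<t)-\P(\ln S_q<t)$ for $t\in[-\infty,\infty)$, so that $\sup|W|=\Delta$. By \eqref{eq:fpq} and (i),
\[
W(t')-W(t)\le K\Delta\sqrt p\,(t'-t)\qquad\text{for real }t<t'.
\]
For $q=\infty$ the same follows from $f_p\le\sqrt p$. Fix $\vp\in(0,\frac14)$ and choose $t_0$ with $|W(t_0)|\ge(1-\vp)\Delta$. Move left from $t_0$ if $W(t_0)>0$, and right otherwise. This produces an interval of length $\vp/(K\sqrt p)$ on which $W$ has constant sign and $|W|\ge(1-2\vp)\Delta$. If $t$ is its midpoint, then $t+\ln X_+$ lies in the interval with probability tending to $1$. Hence
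\[
d_\ko(X/S_p,X/S_q)\ge|\E W(t+\ln X_+)|\ge(1-2\vp-o(1))\Delta.\qedhere
\]
\end{proof}

The proofs of Lemmas~\ref{lem:der} and \ref{lem:lim} use the following form of Rogers' dissection.

\begin{lemma}\label{lem:dis}
Let $1\le k<n$. Let $Q\subset\R^n$ be a bounded convex polytope with at most $m$ facets and with $0$ in its interior, and let $\|z\|:=\inf\{r>0\colon z\in rQ\}$. There are a $\sigma$-field $\F$, nonzero $\F$-measurable random vectors $y,v_1,\dots,v_k$, and positive r.v.'s $\tau_1,\dots,\tau_k$ such that almost surely
\[
Z=y+w,\qquad w:=\sum_{j=1}^k\tau_jv_j,
\]
and the following hold with $\rho:=\|y\|$ and $a_j:=\langle y,v_j\rangle$.
\begin{enumerate}[(i)]
\item $\|y+\sum x_jv_j\|=\rho+\sum x_j$ for all $x_1,\dots,x_k\ge0$.
\item Given $\F$, the vector $\tau=(\tau_j)$ has density proportional to $\exp(-\sum a_j\tau_j-|w|^2/2)$ on $(0,\infty)^k$. Moreover, $\E\big(\sum a_j\tau_j+|w|^2\,\big|\,\F\big)=k$.
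\item $\langle v_i,v_j\rangle>0$ and $\rho^2|v_j|^2\le\rho a_j\le N_j^2$, where $N_j$ is the maximum of at most $m^j$ standard normal r.v.'s, possibly dependent.
\end{enumerate}
\end{lemma}

\begin{proof}
For a proper face $D$ of $Q$, let $v(D)$ be its point nearest to $0$. Then
\begin{equation}\label{eq:near}
\langle z,v(D)\rangle\ge|v(D)|^2>0\qquad\text{for all }z\in D.
\end{equation}
If $\dim D\ge1$, then $D$ is tiled by the pyramids with apex $v(D)$ over those facets of $D$ which do not contain $v(D)$. Iterate this $k$ times, starting from the facets of $Q$. We find that, up to a null set, $\R^n$ is the disjoint union of the cones
\[
\Big\{y+\sum_{j=1}^k\tau_jv(D_j)\colon\ \tau\in(0,\infty)^k,\ y\in(0,\infty)D_{k+1}\Big\}.
\]
Here $D_1\supset\dots\supset D_{k+1}$ runs over the chains of faces with $\dim D_j=n-j$ and $v(D_j)\notin D_{j+1}$.

Take the chain and the coordinates $(\tau,y)$ of the point $Z$. Put $v_j:=v(D_j)$, and let $\F$ be generated by the chain and $y$. Part (i) holds because $\|\cdot\|$ is linear on the cone over $D_1$.

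The point $v_j$ is outside the affine hull of $D_{j+1}$, and both lie in a hyperplane that misses $0$. So $v_j\notin\operatorname{span}D_{j+1}$. Hence, for each chain, $(\tau,y)\mapsto y+w$ is a linear isomorphism of $\R^k\times\operatorname{span}D_{k+1}$ onto $\R^n$. Its Jacobian is constant, which gives the density in (ii). The identity in (ii) follows on integrating by parts in each $\tau_j$.

By \eqref{eq:near}, $\langle v_i,v_j\rangle>0$. Since $y/\rho\in D_j$, also $a_j\ge\rho|v_j|^2$. Let $N_j$ be the maximum of $\langle Z,v(D)\rangle/|v(D)|$ over all faces $D$ of dimension $n-j$. There are at most $m^j$ such faces, because the affine hull of each is an intersection of $j$ facet hyperplanes. Finally, $a_j\le\langle Z,v_j\rangle\le N_j|v_j|$, and so $\rho a_j\le a_j^2/|v_j|^2\le N_j^2$.
\end{proof}

We shall also need an elementary estimate. Let $a\ge0$, $b>0$, and $\la:=a+b$, and let $k$ be a natural number. The probability density $g$ on $(0,\infty)$ proportional to $s^{k-1}e^{-as-b^2s^2/2}$ satisfies
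\begin{equation}\label{eq:g}
|g^{(i)}(s)|\le K\la^{i+1}e^{-\la s/2}\qquad(s>0,\ i=0,1,\dots).
\end{equation}
Indeed, by rescaling one may take $\la=1$, and then $e^{-s-s^2/2}\le e^{-as-b^2s^2/2}\le e^{1/2-s}$. The first inequality bounds the normalizing constant, and the second one then gives \eqref{eq:g}.

In the setting of Lemma~\ref{lem:dis}, put $s:=\sum\tau_j$ and $\bar v:=w/s$. Given $\F$ and $\tau/s$, the r.v.\ $s$ has a density $g$ of this form, with $a=\langle y,\bar v\rangle$ and $b=|\bar v|$. Since $\bar v$ is a convex combination of the $v_j$, part (iii) gives
\begin{equation}\label{eq:rho}
\rho\la\le2N^2,\qquad N:=\max(1,N_1,\dots,N_k).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
The class $\PP$ is invariant under dilations, so it suffices to bound the derivatives at $0$. A change of variables gives
\[
\psi_A(t)=\E\I\{Z\in A\}\exp\big(nt-(e^{2t}-1)|Z|^2/2\big).
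\]
So $\psi_A$ is smooth, and $\psi_A^{(j)}(0)$ is a linear combination, with coefficients depending only on $j$, of the terms
\begin{equation}\label{eq:terms}
\E\I\{Z\in A\}(n-|Z|^2)^i|Z|^{2l},\qquad i+2l\le j.
\end{equation}
Hence $|\psi_A^{(j)}(0)|\le Kn^{j/2}$.

It remains to obtain the bound $K\ln^j(2m)$. The set $A$ is a cylinder over a polyhedron in the span of its normals, so we may assume that $n\le m$. By the bound just proved, we may also assume that $n>k:=j+1$. Intersect $A$ with simplices increasing to $\R^n$, and use dominated convergence in \eqref{eq:terms}. This reduces the problem to a bounded polytope $A$ with at most $3m$ facets. We may assume that its interior is nonempty, as otherwise $\psi_A=0$.

The point $z_0\in A$ nearest to the origin satisfies $\langle z-z_0,z_0\rangle\ge0$ for $z\in A$. Choose an interior point $z_1$ so close to $z_0$ that $\langle z,z_1\rangle\ge-1$ for all $z\in Q:=A-z_1$. Apply Lemma~\ref{lem:dis} to $Q$, with $3m$ in place of $m$. Conditioning on $\F$ and $\tau/s$, we have
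\[
\gamma(rA)=\E\I\{\|Z\|\le r\}\,e^{-r\langle Z,z_1\rangle-r^2|z_1|^2/2}=\E J(r),
\]
where
\[
J(r):=\int_0^{(r-\rho)_+}g(s)\omega(r,s)\dd s,\qquad
\omega(r,s):=e^{-r\langle y+s\bar v,z_1\rangle-r^2|z_1|^2/2}.
\]

Let $\frac12\le r\le2$ and $0\le s\le r-\rho$. Then $y+s\bar v\in2Q$, and so $\langle y+s\bar v,z_1\rangle\ge-2$. Therefore the product of $\omega$ with any fixed polynomial in $\langle y+s\bar v,z_1\rangle$ and $|z_1|$ is uniformly bounded. As $|\langle\bar v,z_1\rangle|\le\la|z_1|$, it follows that
\begin{equation}\label{eq:om}
|\partial_r^i\partial_s^l\omega|\le K\la^l.
\end{equation}

The function $J$ vanishes for $r\le\rho$, is smooth for $r\ge\rho$, and is $O((r-\rho)^{j+1})$ as $r\downarrow\rho$. So $J\in C^j$. For $r>\rho$ and $i\le j$,
\[
J^{(i)}(r)=\int_0^{r-\rho}g\,\partial_r^i\omega\dd s
+\sum_{l=0}^{i-1}(\partial_r+\partial_s)^{i-1-l}\big(g\,\partial_r^l\omega\big)\Big|_{s=r-\rho}.
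\]
For $r\in[\frac12,2]$ and $s=r-\rho$, \eqref{eq:rho} gives $\la\le2\la r\le4N^2+2\la s$. Hence, by \eqref{eq:g} and \eqref{eq:om},
\[
|J^{(i)}(r)|\le K+K\sum_{l=1}^i\la^le^{-\la s/2}\le KN^{2j}.
\]
The union bound gives $\E N^{2j}\le K\ln^j(2m)$. So we may differentiate under the expectation, and the first $j$ derivatives of $r\mapsto\gamma(rA)$ at $r=1$ are at most $K\ln^j(2m)$ in absolute value. Substituting $r=e^t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lim}]
By Lemma~\ref{lem:der} and the Arzel\`a--Ascoli theorem, we may assume that $F_A$ converges to some $F$ locally uniformly, with all derivatives. We have to identify $F$, and may pass to further subsequences to do so.

\emph{Step 1: reductions.} Apart from $m,n\to\infty$, only the relations
\begin{equation}\label{eq:rel}
h\to0,\qquad\frac1{2h\ln m}\to\theta,\qquad\frac1{h\sqrt{2n}}\to1-\theta
\end{equation}
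will be used. With $h$ unchanged, they remain true if $n$ is replaced by $\min(m,n)$, because $\ln m=o(\sqrt m)$. They also remain true if $m$ is then replaced by $3m$. So, as in the previous proof, we may project $A$ and intersect it with a large simplex, without changing $F$. Thus we assume that $A$ is bounded.

If along a subsequence $A$ has empty interior, or its distance from $0$ tends to $\infty$, then $F=0$. Otherwise choose interior points $z_1\in A$ with $|z_1|=O(1)$. Let $Q:=A-z_1$, with $\|\cdot\|$ as in Lemma~\ref{lem:dis}, and let $\omega(z):=e^{-\langle z,z_1\rangle-|z_1|^2/2}$. Translation by a vector $z$ changes the Gaussian measure of a set by at most $|z|$. So $\gamma(rA)=\gamma(rQ+z_1)+O(|r-1|)$, which gives
\[
F_A(u)=\E\omega(Z)\I\{h^{-1}\ln\|Z\|\le u\}+o(1).
\]
Here $\E\omega(Z)=1$ and $\E\omega(Z)^2=O(1)$.

\emph{Step 2: the radial part.} Let $U:=\sqrt n\,Z/|Z|$. Then
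\[
h^{-1}\ln\|Z\|=X+R,\qquad X:=h^{-1}\ln\|U\|,\qquad R:=h^{-1}\ln(|Z|/\sqrt n).
\]
The r.v.\ $R$ is independent of $U$, and $R\Rightarrow(1-\theta)Z_0$. Also, $\omega(U)-\omega(Z)\to0$ in probability. So we may assume that
\[
(\omega(Z),X,R)\Rightarrow\big(\Omega,X_*,(1-\theta)Z_0\big),
\]
where $X_*$ takes values in $[-\infty,\infty]$, $Z_0$ is independent of $(\Omega,X_*)$, and $\E\Omega=1$. For Borel sets $D\subseteq\R$ let $\mu(D):=\E\Omega\I\{X_*\in D\}$. By uniform integrability,
\[
F(u)=\E\Omega\I\{X_*=-\infty\}+\int_\R\P\big(x+(1-\theta)Z_0\le u\big)\,\mu(\mathrm dx)
\]
outside a countable set of $u$, and then for all $u$ by right continuity. For $\theta=0$ this is \eqref{eq:F}. From now on let $\theta>0$. It suffices to show that $\mu$ is the convolution of the law of $\theta G$ with a nonnegative measure.

\emph{Step 3: the angular part.} Fix $k$, apply Lemma~\ref{lem:dis}, and put
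\[
t_j:=\frac{\tau_j}{h\rho},\qquad\alpha_j:=h\rho a_j,\qquad X^0:=h^{-1}\ln\frac{\rho\sqrt n}{|y|}.
\]
The r.v.'s $\alpha_j$, $X^0$ and $\omega(y)$ are $\F$-measurable. We have
\[
\P\big(N_j>\sqrt{2j\ln m}\,\big)\le m^j\big(1-\Phi(\sqrt{2j\ln m}\,)\big)\to0.
\]
So, by Lemma~\ref{lem:dis}(iii), $\alpha_j\le2jh\ln m$ with probability tending to $1$.

Next, $|Z|^2-|y|^2=2\sum a_j\tau_j+|w|^2$ is nonnegative and has mean at most $2k$. Since $hn\to\infty$, it follows that $h^{-1}\ln(|Z|/|y|)\to0$ in probability. By Lemma~\ref{lem:dis}(i), therefore,
\begin{equation}\label{eq:XX}
X-X^0-h^{-1}\ln\Big(1+h\sum t_j\Big)\to0\quad\text{in probability.}
\end{equation}
Regard each coordinate as an element of the compact space $[-\infty,\infty]$, and pass to a subsequence along which
\[
\big(\omega(Z),X,\omega(y),X^0,\alpha,t\big)\Rightarrow\big(\Omega,X_*,\Omega^0,X^0_*,\alpha^*,t^*\big).
\]
This does not affect $\mu$. By \eqref{eq:rel}, $0\le\alpha_j^*\le j/\theta$. Let $\mathcal E:=\{\min_j\alpha_j^*>0\}$.

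Let $E_1,E_2,\dots$ be independent standard exponential r.v.'s, independent of everything else. Given $\F$, the law of $t$ has density proportional to $e^{-|w|^2/2}$ with respect to the law of $(E_j/\alpha_j)_{j\le k}$. Reweighting a probability measure by $e^{-V}$, with $V\ge0$, and normalizing changes the probability of any set by at most the mean of $V$ under the original measure. By Lemma~\ref{lem:dis}(iii), $|w|^2\le kh\sum\alpha_jt_j^2$. So, for fixed $\vp>0$, on the event $\{\min\alpha_j\ge\vp\}$ the two conditional laws differ by at most $k^2h/\vp\to0$.

On that event, consequently, $t$ is bounded in probability and $w\to0$ in probability. By \eqref{eq:XX}, both $X-X^0-\sum t_j$ and $\omega(Z)-\omega(y)$ tend to $0$ in probability there. Now test against continuous functions that vanish where $\min\alpha_j\le\vp$, and let $\vp\downarrow0$. We obtain, for Borel sets $D\subseteq\R$,
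\begin{equation}\label{eq:onE}
\E\Omega\I\{\mathcal E,\ X_*\in D\}
=\E\Omega^0\I\Big\{\mathcal E,\ X_*^0+\sum_{j=1}^k\frac{E_j}{\alpha_j^*}\in D\Big\}.
\end{equation}

\emph{Step 4: $X_*$ is almost surely infinite off $\mathcal E$.} Fix $T>0$ and let $\mathcal B:=\{|X+R|\le T\}$. Eventually, on $\mathcal B$ the sum $\rho+s=\|Z\|$ lies in a nonrandom subinterval of $[\frac34,2]$ of length at most $3hT$.

If also $\rho<\frac12$, then $s>\frac14$. Since \eqref{eq:g} implies $g(s)\le K/s$, we get $\P(\mathcal B,\ \rho<\frac12)\le KhT$.

If $\rho\ge\frac12$ and $\alpha_j<\vp$, then $a_j\le2\vp/h$ and $|v_j|^2\le4\vp/h$. Condition on $\F$ and on all $\tau_i$ with $i\ne j$. By \eqref{eq:g} with $k=1$, the conditional density of $\tau_j$ is at most
\[
K\big(a_j+\langle w-\tau_jv_j,v_j\rangle+|v_j|\big)\le K\big(a_j+(|w|+1)|v_j|\big).
\]
As $\E(|w|\,|\,\F)\le\sqrt k$, it follows that $\P(\mathcal B,\ \rho\ge\frac12,\ \alpha_j<\vp)\le KT(\vp+\sqrt{\vp h}\,)$.

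Thus $\limsup\P(\mathcal B,\ \min\alpha_j<\vp)\le KT\vp$. Use this with $2T$ in place of $T$. By the portmanteau theorem,
\[
\P\big(|X_*|<T,\ \min\alpha_j^*<\vp\big)\le KT\vp+\P(|Z_0|\ge T).
\]
Let $\vp\downarrow0$ and then $T\to\infty$. This proves the claim, so that the left side of \eqref{eq:onE} is $\mu(D)$.

\emph{Step 5: conclusion.} For $0<a\le b$ and $x\ge0$,
\[
\frac a{a+x}=\frac b{b+x}\Big(\frac ab+\Big(1-\frac ab\Big)\frac a{a+x}\Big).
\]
Read in terms of Laplace transforms, this says that the exponential law with rate $a$ is the convolution of the one with rate $b$ and a probability measure. Use it in \eqref{eq:onE}, conditionally, with $a=\alpha_j^*$ and $b=j/\theta$. We find that $\mu$ is the convolution of a nonnegative measure $\nu_k$ with the law of $\theta G_k$, where
\[
G_k:=\sum_{j=1}^k\frac{E_j}j-\ln k.
\]
By R\'enyi's representation, $G_k$ is distributed as $\max_{j\le k}E_j-\ln k$. So $G_k\Rightarrow G$ as $k\to\infty$. The measures $\nu_k$ have mass $\mu(\R)\le1$. They are tight, because
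\[
\nu_k(\{|x|>2T\})\,\P(|\theta G_k|\le T)\le\mu(\{|x|>T\}).
\]
If $\nu$ is a weak limit point of the $\nu_k$, then $\mu$ is the convolution of $\nu$ with the law of $\theta G$. This proves \eqref{eq:F}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We may assume that $\vp$ is less than a small absolute constant. Then $\sigma=1+O(\vp)$. In a suitable orthonormal basis, the coordinates of $Y/\sigma$ are independent, with means $\mu_j$ and variances $1+\eta_j$ such that
\[
\max|\eta_j|\le K\vp,\qquad\sum\mu_j^2\le K\vp^2,\qquad\sum(\eta_j+\mu_j^2)=0.
\]
For real $t$ let $z:=2\mathrm it/(1-2\mathrm it)$. The characteristic function of $|Z|^2$ is $(1-2\mathrm it)^{-n/2}$. That of $|Y/\sigma|^2$ is $(1-2\mathrm it)^{-n/2}e^{\chi(t)}$, where
\[
\chi(t):=\frac12\sum_{j=1}^n\Big(\frac{z\mu_j^2}{1-z\eta_j}-\ln(1-z\eta_j)\Big).
\]
The terms linear in $z$ cancel, and $|z|\le1$. So $|\chi(t)|\le Kn\vp^2|z|^2$. Also,
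\[
|z|^2=\frac{4t^2}{1+4t^2}\le\ln(1+4t^2)\le4t^2.
\]
Since $|e^\chi-1|\le|\chi|e^{|\chi|}$ and $\vp$ is small, the two characteristic functions differ by at most $Kn\vp^2t^2(1+4t^2)^{-n/8}$. The inversion formula now gives
\[
d_\ko(|Y|,\sigma|Z|)\le Kn\vp^2\int_0^\infty t(1+4t^2)^{-n/8}\dd t=\frac{Kn\vp^2}{n-8}\le2K\vp^2.\qedhere
\]
\end{proof}

\end{document}
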